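# Recursive Halving Approach to Markov Decision Processes With an Action Gap

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chang, Fu, Hu, and Marcus analyzed recursive sampling for Markov decision processes (MDPs) with horizon $H$, $K$ actions, an arbitrary state space, and a uniform gap $\theta$ between the best and second-best actions. Their guarantee requires more than $K^H$ samples. We show that the gap lowers the exponent itself. For rewards in $[0,1]$ and fixed $H$ and $\theta$, the minimax cost of finding the optimal action is $\Theta(K^{\lfloor(1-\theta)H\rfloor+1})$. As $H$ grows, the effective branching factor is $K^{1-\theta}$, up to an absolute constant. The optimal value can be estimated with this branching factor at the Monte Carlo rate $\epsilon^{-2}$. For an arbitrary profile of gaps, with ties allowed, we determine the branching factor up to a factor $O(\ln\ln K)$.**

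***Index Terms*—Action gap, Markov decision process (MDP), multilevel Monte Carlo, sample complexity.**

## I. Introduction

We study a finite-horizon MDP whose stages are indexed by the number $h=H,\dots,1$ of decisions that remain. Taking action $a\in A=\{1,\dots,K\}$, $K\ge2$, in state $x\in X_h$ earns $R_h(x,a,w)\in[0,1]$ and leads to $f_h(x,a,w)\in X_{h-1}$. The disturbances $w$ are independent and uniform on $[0,1]$. The maps are measurable, and the state sets are arbitrary. With $V_0=0$, the optimal values satisfy

$$Q_h(x,a)=E\big[R_h(x,a,w)+V_{h-1}(f_h(x,a,w))\big],\qquad V_h(x)=\max_aQ_h(x,a).$$

A *sample* is one simulator call, which returns a reward and a next state for a chosen $(h,x,a)$. Given an initial state $x_H$, we want its optimal action and an estimate of $V_H(x_H)$.

Chang *et al.* [4] solve both problems with the recursive automata sampling algorithm (RASA), assuming that every suboptimal action is at least $\theta$ worse than the best one. Their model is the case in which $X_h$, $f_h$, and $R_h$ do not depend on $h$, after scaling the rewards. Multiplying the stagewise sample sizes in their main result [4, Theorem 3.2] gives at least

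$$2^{H(H-1)}\,(KH^2/\theta^2)^H$$

samples for the optimal action. For the value, $\theta$ is replaced by the accuracy $\epsilon\le\theta$.

This note gives a recursive halving sampling algorithm (RHSA) that finds the optimal action with probability $1-\delta$ from at most

$$K^2\,(C_\eta K^{1-\theta})^H\,\theta^{-2-\eta}\ln(1/\delta)$$

samples. Here $\eta\in(0,1]$ is arbitrary and $C_\eta$ depends only on $\eta$. The value costs a further factor $\epsilon^{-2}$. A sharper form of the bound has degree $\lfloor(1-\theta)H\rfloor+1$ in $K$, and no algorithm for the model above has a smaller degree.

The saving comes from using the gap as information about the *value*. Of any two actions, one is at least $\theta$ below optimal, even if we cannot tell which. This narrows the uncertainty about $V_h(x)$ by $\theta$ without identifying the best action. Consequently, each time the recursion branches over all $K$ actions, it can ask for less accuracy from the next stage.

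Sparse sampling [12] also has cost independent of the state space, and its hidden-leaf construction shows that order $K^H$ samples are needed when no gap is assumed. BRUE [6] and MDP-GapE [10] have gap-dependent guarantees for transitions with at most $n$ successors. These are of order $(nK)^H/\theta^2$, up to lower-order factors; see [10, Table 2]. The refinements in [10] that involve deeper gaps still sum over all trajectories. For discounted problems with a uniform gap, TrailBlazer [8] attains the rate $\epsilon^{-2}$ up to logarithms, with an unspecified problem-dependent constant.

Multilevel Monte Carlo [7], [9] has greatly improved the dependence on accuracy. Beck *et al.* [1] obtain polynomial cost for discounted Bellman equations. For nested expectations of fixed depth, cost $\epsilon^{-2-\eta}$ is achieved in [15] and, with a deterministic schedule, in [14]. Belomestny [2] gives cost $\exp(O(H+\ln(1/\epsilon)))$ for two actions. We know of no earlier worst-case guarantee for our model in which the gap brings the degree in $K$ below $H$.

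Several of our tools are borrowed. The halving schedule comes from median elimination [5] and sequential halving [11], and the telescoping estimators from the multilevel literature just cited. The lower bounds use the hidden-subtree counting argument found in [12] and [2]. What is new is the shift of the accuracy requirement by the gap, together with hard instances that respect the gap at every state.

Section II describes RHSA, and Section III states the results, which are proved in the appendices. Section IV tabulates the exponents, and Section V discusses limitations.

## II. Algorithm

Let $0=\theta_1\le\theta_2\le\dots\le\theta_K<1$. The MDP *has gap profile* $(\theta_j)$ if, for every $h\ge1$ and $x\in X_h$, the $j$th largest of the numbers $Q_h(x,a)$ is at most $V_h(x)-\theta_j$. Put $\sigma=1-\theta_K$. Comparison with the worst action gives $V_h(x)\ge\theta_K+\inf V_{h-1}$, so $\theta_Kh\le V_h(x)\le h$. Equivalently,

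$$|V_h(x)-\bar V_h|\le\sigma h/2,\qquad \bar V_h:=(1+\theta_K)h/2.\tag{1}$$

Let $m(\delta)=2\lceil4\ln(1/\delta)\rceil+1$. Suppose a procedure is correct with probability at least $3/4$. By Hoeffding's inequality, a majority of $m(\delta)$ independent runs are correct with probability at least $1-\delta$. On that event their median, or their most frequent answer when the output is an action, is correct.

For $t=0,\dots,T:=\lfloor\log_2K\rfloor$, set $n_t=\lfloor K/2^t\rfloor$ and $j_t=\lfloor n_t/4\rfloor+1$. Choose $\delta_t>0$ with $\sum_t\delta_t\le1/20$. Fig. 1 gives RHSA. Every call uses fresh samples, and ties are broken by action index.

---

**Recursive Halving Sampling Algorithm (RHSA)**

$\mathsf{Halve}(h,x,(r_t),\xi)$: Start with $S_0=A$. For $t=0,\dots,T$:

- For each $a\in S_t$, let $q_t(a)$ be the median of $m(\delta_t)$ runs of $\mathsf Q(h,x,a,r_t,\xi)$.
- Let $S_{t+1}$ consist of the $\lfloor n_t/2\rfloor$ actions in $S_t$ with largest $q_t$.
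- Record $z_t=\max\{q_t(a):a\in S_t\setminus S_{t+1}\}$.

$\mathsf V(h,x,r,\xi)$: If $r+\xi\ge\sigma h/2$, return $\bar V_h$. Otherwise run $\mathsf{Halve}$ with $r_t=r+\theta_{j_t}/2$ and return $\max_t(z_t+\theta_{j_t}/2)$.

$\mathsf{Act}(h,x,r,\xi)$: Run $\mathsf{Halve}$ with $r_t=r$ and return the single action in $S_T$.

$\mathsf Q(h,x,a,r,\xi)$: Let $\xi_k=2^{k-1}\xi$ and $J=\min\{k\ge0:r+\xi_k\ge\sigma(h-1)/2\}$.

- At a next state $y$, define $Y_J=\bar V_{h-1}$. For $k=J-1,\dots,0$, let $U_k$ be the median of $m(4^{-k}/8)$ runs of $\mathsf V(h-1,y,r,\xi_k)$, and let $Y_k$ be the point of $[Y_{k+1}-\xi_k,Y_{k+1}+\xi_k]$ nearest to $U_k$.
- For each $k<J$, let $D_k$ average $M_k=64\cdot4^k(k+1)^2$ independent copies of $Y_k-Y_{k+1}$. Each copy samples its own $y$ from $(h,x,a)$ and computes only $Y_J,\dots,Y_k$.
- Let $\hat R$ average $\lceil32/\xi^2\rceil$ sampled rewards. Return $\hat R+\bar V_{h-1}+\sum_{k<J}D_k$.

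Fig. 1. The procedures of RHSA.

---

The permitted error of a call is $r+\xi$. The part $\xi$ pays for sampling noise, and the part $r$ accumulates the allowances supplied by the gaps. The number of samples is deterministic and does not depend on the state.

## III. Analysis of RHSA

Fix $\eta\in(0,1]$ and let $p=2+\eta$. The letter $c$ denotes an absolute constant, and $C_\eta$ denotes an absolute constant times $\eta^{-4}$. Both may increase from one occurrence to the next. We write $u^+=\max\{u,0\}$.

*Lemma 3.1:* Suppose the MDP has gap profile $(\theta_j)$, and let $r\ge0$ and $\xi>0$. Then $\mathsf V$ and $\mathsf Q$ are within $r+\xi$ of $V_h(x)$ and $Q_h(x,a)$, respectively, each with probability at least $3/4$. If $r+\xi<\theta_2/2$, then $\mathsf{Act}$ returns the optimal action with probability at least $3/4$.

Let $N_h(r,\xi)$ and $N'_h(r,\xi)$ be the numbers of samples used by $\mathsf V$ and $\mathsf Q$. Define $\tau_h(r)=\sup_{\xi>0}(\xi/H)^pN_h(r,\xi)$.

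*Lemma 3.2:* For $1\le h\le H$ and $\xi\le H$,

$$N'_h(r,\xi)\le C_\eta\,(1+\tau_{h-1}(r))\,(H/\xi)^p.\tag{2}$$

If $2r\ge\sigma h$, then $\tau_h(r)=0$. Otherwise

$$\tau_h(r)\le C_\eta\sum_tn_t\,m(\delta_t)\big(1+\tau_{h-1}(r+\theta_{j_t}/2)\big).\tag{3}$$

We next impose the gap condition of [4], allowing the model to depend on the stage.

*Assumption 3.1:* For a known $\theta\in(0,1)$, the MDP has gap profile $(0,\theta,\dots,\theta)$.

Under this assumption $\sigma=1-\theta$, and we use $\delta_t=(2^{-t}+1/n_t)/80$.

*Lemma 3.3:* Under Assumption 3.1, $1+\tau_h(r)\le C_\eta^hK^{\lceil\sigma h-2r\rceil^+}$.

To state the main result, let $d_h=\lfloor(1-\theta)h\rfloor+1$ and

$$G_h=\min_{d\in\mathbb Z,\ d\ge d_h}\ \frac{K^d}{\min\{\theta,\ d-(1-\theta)h\}^{p}}.$$

The choice $d=d_h$ shows that $G_h=O(K^{d_h})$ for fixed $h$ and $\theta$. The choice $d=d_h+1$ gives $G_h\le K^{(1-\theta)h+2}\theta^{-p}$ for all parameter values.

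*Theorem 3.1:* Suppose Assumption 3.1 holds, and let $\delta\in(0,1/4]$ and $\epsilon\in(0,1]$.

1) The optimal action at $x_H$ can be found with probability at least $1-\delta$ from at most $C_\eta^HG_H\ln(1/\delta)$ samples.

2) An estimate $\hat V$ with $P(|\hat V-V_H(x_H)|>\epsilon)\le\delta$ can be computed from a number of samples at most

$$C_\eta^H\min\Big\{G_H+G_{H-1}\,\epsilon^{-2},\ \ K^{\lceil(1-\theta)H\rceil}\epsilon^{-2-\eta}\Big\}\ln(1/\delta).$$

For the converse, a *planner with budget $N$* is any randomized adaptive procedure that takes at most $N$ samples, at states of its choice, whatever the state sets are. Let $\varphi_h$ be the fractional part of $(1-\theta)h$.

*Theorem 3.2:* Suppose a planner with budget $N$ fails with probability at most $\delta\le1/4$ on every MDP satisfying Assumption 3.1.

1) If it finds the optimal action, then $N\ge K^{d_H}/4$.

2) If it estimates the value within $\epsilon<\varphi_H/2$, then $N\ge K^{d_H}/2$. If $H\ge2$ and it estimates the value within $\epsilon\le\varphi_{H-1}/8$, then

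$$N\ge\frac{\varphi_{H-1}^2}{342}\,K^{d_{H-1}}\,\epsilon^{-2}\ln\frac1{4\delta}.$$

3) Let $H\ge2$, $\theta\le1/3$, and $\nu=\lfloor1/\theta\rfloor$, and require correctness only on stage-independent MDPs, as in [4]. Finding the optimal action, or the value within $\epsilon<\theta/2$, still requires

$$N\ge\tfrac12(K-1)^{\lfloor H(\nu-2)/(\nu-1)\rfloor}.$$

Thus, for fixed $H$, $\theta$, and $\delta<1/4$, the minimax cost of finding the optimal action is $\Theta(K^{d_H})$. If neither $\theta H$ nor $\theta(H-1)$ is an integer, the minimax cost of estimating the value for small $\epsilon$ is

$$\Theta\big(K^{d_H}+K^{d_{H-1}}\epsilon^{-2}\big).$$

As $H\to\infty$, every limit point of the $H$th root of the cost of finding the action lies between $K^{1-\theta}$ and $cK^{1-\theta}$.

The analysis in [4] excludes ties, a difficulty noted in its concluding section. The last result allows any profile. Let $b>1$ be the unique solution of

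$$\sum_{j=1}^Kb^{-1-\theta_j/\sigma}=1.\tag{4}$$

*Theorem 3.3:* On MDPs with gap profile $(\theta_j)$, the value can be estimated within $\epsilon\le1$, with failure probability at most $\delta\le1/4$, from at most

$$K\big(C_\eta\,b\ln\ln(8K)\big)^H\epsilon^{-2-\eta}\ln(1/\delta)$$

samples. If $\sigma H>2$ and $\epsilon<1/2$, every planner with this guarantee has budget at least $b^{H-2/\sigma}/2$.

For example, suppose at most $\kappa<K$ actions at each state have gap below $\theta$. Then (4) gives $\max\{\kappa,K^{1-\theta}\}\le b\le\kappa+K^{1-\theta}$. Up to $K^{1-\theta}$ ties therefore leave the order of $b$ unchanged.

## IV. Numerical Example

Table I evaluates the exponents for $H=20$. The entries come from the theorems, not from simulation. The last two entries of the bottom row are explained in Section V.

TABLE I. Degree in $K$ of the sample cost of finding the optimal action

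| $\theta$ | 0.04 | 0.1 | 0.25 | 1/3 | 0.5 | 0.9 |
|---|---|---|---|---|---|---|
| RASA guarantee [4], at least | 20 | 20 | 20 | 20 | 20 | 20 |
| RHSA, optimal under Assumption 3.1 | 20 | 19 | 16 | 14 | 11 | 3 |
| Lower bound, stage-independent MDPs | 19 | 17 | 13 | 10 | 1 | 1 |

Since $d_H=H+1-\lceil\theta H\rceil$, the degree falls below $H$ exactly when $\theta>1/H$.

## V. Concluding Remarks

The constant $C_\eta$ is large and has not been optimized. For long horizons, our bound falls below $K^H$ only when $K^\theta$ exceeds this constant. Like the sample sizes in [4], RHSA needs a known lower bound on the gap.

The degree $d_H$ is exact when the model may depend on the stage. For the stage-independent subclass and $\theta\le1/3$, our results place the growth of the degree per stage between $1-1/(\lfloor1/\theta\rfloor-1)$ and $1-\theta$. These differ by $O(\theta^2)$, and we have not closed that difference.

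For $\theta>1/3$, this subclass degenerates. We have $V_1\in[\theta,1]$, so monotonicity of the Bellman operator gives $V_{h+1}-V_h\in[\theta,1]$. A difference of two action values therefore moves by at most $1-\theta<2\theta$ when $h$ increases by one. The optimal action can then never change with $h$, and maximizing the immediate expected reward suffices.

## Appendix I. Proof of Lemma 3.1

We use induction on $h$. By (1), $\mathsf V$ is correct whenever it returns $\bar V_h$ at once, and this covers $h=0$.

*Accuracy of $\mathsf Q$.* Fix a next state $y$. Put $v=V_{h-1}(y)$, $\rho_k=r+\xi_k$, and $e_k=(|Y_k-v|-\rho_k)^+$. Then $\rho_{k+1}=\rho_k+\xi_k$, and $e_J=0$ by (1). Since $|Y_k-Y_{k+1}|\le\xi_k$, we always have $e_k\le e_{k+1}+2\xi_k$.

If $|U_k-v|\le\rho_k$, then in fact $e_k\le e_{k+1}$. This is clear when $Y_k=U_k$. When $Y_k=Y_{k+1}+\xi_k<U_k$, it follows from

$$v-\rho_k-e_{k+1}\le Y_{k+1}+\xi_k=Y_k\le v+\rho_k.$$

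The remaining case is symmetric.

The induction hypothesis gives $P(|U_k-v|>\rho_k)\le4^{-k}/8$. Hence

$$Ee_0\le\sum_{k\ge0}2\xi_k4^{-k}/8=\xi/4,\qquad E|Y_0-v|\le r+3\xi/4.$$

The means of the $D_k$ telescope, so the bias of $\mathsf Q$ is at most $r+3\xi/4$. Its variance is at most

$$\frac{\xi^2}{128}+\sum_{k\ge0}\frac{\xi_k^2}{M_k}=\frac{\xi^2}{128}+\frac{\xi^2}{256}\sum_{k\ge0}\frac1{(k+1)^2}\le\frac{\xi^2}{64}.$$

By Chebyshev's inequality, it deviates from its mean by more than $\xi/4$ with probability at most $1/4$.

*A good event for $\mathsf{Halve}$.* Fix an optimal action $a^*$. Call $a\in S_t$ *accurate* in round $t$ if $|q_t(a)-Q_h(x,a)|\le r_t+\xi$. Given the earlier rounds, each action is inaccurate with probability at most $\delta_t$. By Markov's inequality, more than $n_t/4$ are inaccurate with probability at most $4\delta_t$.

Thus, with probability at least $1-5\sum_t\delta_t\ge3/4$, every round has at most $n_t/4$ inaccurate actions, and $a^*$ is accurate whenever it is present. We work on this event.

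*Accuracy of $\mathsf V$.* More than $n_t/2$ actions have $q_t(a)\ge z_t$, and at least $j_t$ of them are accurate. Among any $j_t$ actions, one has $Q_h(x,a)\le V_h(x)-\theta_{j_t}$. For such an accurate action,

$$z_t\le q_t(a)\le V_h(x)-\theta_{j_t}+(r+\theta_{j_t}/2+\xi).$$

So $z_t+\theta_{j_t}/2\le V_h(x)+r+\xi$ for every $t$.

Since $S_{T+1}$ is empty, $a^*$ is discarded in some round $t$. In that round,

$$z_t+\theta_{j_t}/2\ge q_t(a^*)+\theta_{j_t}/2\ge V_h(x)-r-\xi.$$

*Correctness of $\mathsf{Act}$.* Suppose $a^*$ is discarded in a round $t<T$. Then $n_t\ge2$, so $\lfloor n_t/2\rfloor>n_t/4$, and some retained action $a$ is accurate. From $q_t(a)\ge q_t(a^*)$ we obtain $Q_h(x,a)\ge V_h(x)-2(r+\xi)>V_h(x)-\theta_2$. This contradicts the gap profile. ∎

## Appendix II. Proofs of Lemmas 3.2 and 3.3

From Fig. 1,

$$N'_h(r,\xi)=\lceil32/\xi^2\rceil+\sum_{k<J}M_k\Big(1+\sum_{l=k}^{J-1}m(4^{-l}/8)\,N_{h-1}(r,\xi_l)\Big).$$

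For $k<J$ we have $N_{h-1}(r,\xi_k)\ge1$, so the term $1$ at most doubles the inner sum. Exchanging the sums gives, for $\xi\le H$,

$$\begin{aligned}N'_h(r,\xi)&\le33(H/\xi)^p+c\sum_{l\ge0}4^l(l+1)^3N_{h-1}(r,\xi_l)\\&\le(H/\xi)^p\Big(33+c\,\tau_{h-1}(r)\sum_{l\ge0}(l+1)^32^{-\eta l}\Big).\end{aligned}$$

The last series is at most $c\eta^{-4}$, which proves (2).

A call of $\mathsf V$ takes no samples unless $r+\xi<\sigma h/2$. In that case $\xi\le H$ and

$$N_h(r,\xi)=\sum_tn_t\,m(\delta_t)\,N'_h(r+\theta_{j_t}/2,\xi).$$

This proves Lemma 3.2.

For Lemma 3.3, the inequality $\delta_t\ge2^{-t}/80$ gives

$$\sum_tn_t\,m(\delta_t)\le cK.\tag{5}$$

Rounds with $n_t\ge4$ have $\theta_{j_t}=\theta$. At most two rounds have $n_t\le3$, and in those $\delta_t\ge1/240$. Therefore (3) yields

$$\tau_h(r)\le C_\eta\Big[K\big(1+\tau_{h-1}(r+\theta/2)\big)+\big(1+\tau_{h-1}(r)\big)\Big].\tag{6}$$

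Let $B=2C_\eta+1$, with the constant in (6), and let $e=\lceil\sigma h-2r\rceil^+$. We show by induction on $h$ that $1+\tau_h(r)\le B^hK^e$. If $e=0$, then $\tau_h(r)=0$. If $e\ge1$, the identity $\sigma+\theta=1$ gives

$$\lceil\sigma(h-1)-2(r+\theta/2)\rceil=e-1,\qquad\lceil\sigma(h-1)-2r\rceil^+\le e.$$

Each of the two terms in the bracket of (6) is thus at most $B^{h-1}K^e$, which completes the induction. ∎

## Appendix III. Proof of Theorem 3.1

*Part 1.* Let $d$ attain the minimum in $G_h$, and let $\mu=\min\{\theta,d-\sigma h\}$. Run $\mathsf{Act}$ with $r=(\theta-\mu)/2$ and $\xi=\mu/4$. Then $r+\xi<\theta/2$, so Lemma 3.1 applies. Moreover,

$$\sigma(h-1)-2r=\sigma h-1+\mu\le d-1.$$

By (2), (5), and Lemma 3.3, this call uses at most

$$C_\eta^hH^3G_h\tag{7}$$

samples. Take $h=H$ and return the most frequent answer of $m(\delta)$ runs. Fixed powers of $H$ are absorbed into $C_\eta^H$.

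*Part 2.* The median of $m(\delta)$ runs of $\mathsf V(H,x_H,0,\epsilon)$ attains the second term of the minimum, by Lemmas 3.1 and 3.3.

For the first term, find the optimal initial action with failure probability $1/8$, and condition on success. Let policy $k\ge0$ start with that action. At each later state it plays the most frequent answer of $m(4^{-k})$ runs of $\mathsf{Act}$, tuned as in Part 1. Each of its decisions is wrong with probability at most $4^{-k}$. Let $Z_k\in[0,H]$ be its total reward, and put $Z_{-1}=0$.

Simulate policies $k$ and $k-1$ on one trajectory until their actions first differ, and separately afterward. They can differ only if one of them errs, so

$$E(Z_k-Z_{k-1})^2\le5H^34^{-k}.$$

This bound also holds for $k=0$. The same coupling with the optimal policy gives $|EZ_k-V_H(x_H)|\le H^24^{-k}$.

Let $k^*=\lceil\log_4(2H^2/\epsilon)\rceil$. For each $k\le k^*$, average $\lceil320H^32^{-k}\epsilon^{-2}\rceil$ independent copies of $Z_k-Z_{k-1}$, and add the averages. The sum has bias at most $\epsilon/2$ and variance at most $\epsilon^2/32$. It therefore errs by more than $\epsilon$ with probability at most $1/8$.

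The quantity $G_h$ is nondecreasing in $h$. By (7), one copy at level $k$ costs at most $(k+1)C_\eta^HG_{H-1}$. Also,

$$\sum_{k\le k^*}(k+1)\lceil320H^32^{-k}\epsilon^{-2}\rceil\le cH^3\epsilon^{-2}.$$

The whole procedure thus fails with probability at most $1/4$ and uses at most $C_\eta^H(G_H+G_{H-1}\epsilon^{-2})$ samples. Take the median of $m(\delta)$ repetitions. ∎

## Appendix IV. Proof of Theorem 3.2

The basic instances are deterministic trees. States are words over $A$, the initial state is the empty word, and action $a$ leads from $u$ to $ua$. We start from a *blank* reward function and change it inside one of $L$ disjoint sets of edges, called *cells*.

Run the planner on the blank tree, stopping it after $N$ samples if necessary. It touches at most $N$ cells. With the same internal randomness, it behaves identically on any tree changed only in an untouched cell. This gives the following fact.

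$(\ast)$ Suppose that for each cell there are two admissible trees that are blank outside that cell and have no correct answer in common. Then $N\ge L/2$.

Indeed, the planner is correct on both trees with probability at least $1/2$. On that event the blank run touches the cell. Summing over cells proves $(\ast)$.

*Part 1.* Let $d=d_H$. Blank rewards are zero at the root and $\theta I\{a=1\}$ elsewhere, where $I$ is the indicator. The cell of $v\in A^d$ consists of the edge entering $v$ and all edges below $v$, so $L=K^d$. For $z\in[0,\varphi_H]$, put

$$\alpha_i=\theta+z+\theta\,\#\{l:2\le l\le i,\ v_l\ne1\},\qquad1\le i\le d.$$

Define $\mathcal M_H(v,z)$ by adding $\beta_0\ge0$ to the reward of the edge entering $v$ and $\beta\in[0,\sigma]$ to every reward below $v$, where $\beta_0+\beta(H-d)=\alpha_d$.

This can be done with all rewards in $[0,1]$. If $\rho$ is the blank reward of the entering edge, the largest available total is

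$$1-\rho+\sigma(H-d)=\varphi_H+\theta d-\rho\ge\alpha_d.$$

We check the gap. At a state that is not a proper prefix of $v$, action 1 is better than all others by $\theta$. At the prefix of length $i$, where $1\le i<d$, backward induction shows that action $v_{i+1}$ has value $\theta(H-i)+\alpha_i$. Every other action there has value at most $\theta(H-i)$, and $\alpha_i\ge\theta$. At the root, $v_1$ has value $\theta H+z$ and all other actions have value $\theta(H-1)$. Hence Assumption 3.1 holds.

Choose $v$ uniformly and take $z=0$. The blank run is independent of $v$, so the planner outputs $v_1$ with probability at most $N/L+1/K$. This probability is at least $3/4$, whence $N\ge L/4$.

*Part 2.* The first claim is $(\ast)$ applied to $\mathcal M_H(v,0)$ and $\mathcal M_H(v,\varphi_H)$.

For the second, write $\varphi=\varphi_{H-1}$ and $L=K^{d_{H-1}}$. Create a root with rewards $\theta I\{a=1\}$, from which every action leads to a uniformly chosen one of $n$ trees. Tree $g$ is $\mathcal M_{H-1}(v^g,\zeta_g\varphi)$. The words $v^g$ are uniform, the $\zeta_g$ are Bernoulli$(q)$, and all are independent. Every realization satisfies Assumption 3.1 and has value $\theta H+\varphi\sum_g\zeta_g/n$.

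Take $q=q_\pm=1/2\pm2\epsilon/\varphi$, both of which lie in $[1/4,3/4]$. Comparing the estimate with $\theta H+\varphi/2$ tests $q_+$ against $q_-$. Each error probability is at most $\delta+o(1)$ as $n\to\infty$.

Help the planner by revealing $(v^g,\zeta_g)$ when it first touches the changed cell of tree $g$. Until then, $v^g$ is conditionally uniform over the untouched cells, and $\zeta_g$ is independent of the history. A sample from a tree with at most $L/2$ touched cells causes a revelation with probability at most $2/L$. At most $2N/L$ trees ever have more than $L/2$ touched cells. The expected number of revelations is therefore at most $4N/L$.

Only the revealed bits have conditional laws that depend on $q$. By the chain rule, the Kullback–Leibler divergence between the two laws of the history is at most

$$\frac{4N}L\cdot\frac{(q_+-q_-)^2}{q_-(1-q_-)}\le\frac{342N\epsilon^2}{L\varphi^2}.$$

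The Bretagnolle–Huber inequality [3], [13, Theorem 14.2] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Letting $n\to\infty$ proves the claim.

*Part 3.* Let the states be all finite words, and measure rewards in units of $1/\nu\ge\theta$. Put $d=\lfloor H(\nu-2)/(\nu-1)\rfloor\ge1$. Let $s_1<s_2<\cdots$ be the positive integers not divisible by $\nu-1$, and let $s_0=0$.

In the blank tree only action 1 is rewarded. It earns $s_j-s_{j-1}\in\{1,2\}$ units at words of length $d-j$, for $1\le j\le d$, and one unit at words of length at least $d$. For $v\in\{2,\dots,K\}^d$, the changed tree adds $\nu-1$ units to every edge below $v$. All rewards lie in $[0,1]$ and are independent of the stage.

The blank tree has gap at least one unit for every state and horizon. In the changed tree, only the proper prefixes of $v$ need checking. Consider the prefix of length $d-j$ with any number $h\ge1$ of stages left, and put $\ell=(h-j)^+$. By induction on $j$, its value exceeds the blank value by $((\nu-1)\ell-s_j)^+$. The advantage of the action leading toward $v$ over action 1 is

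$$((\nu-1)\ell-s_{j-1})^+-(s_j-s_{j-1}).$$

This is a nonzero integer, because $\nu-1$ does not divide $s_j$. All remaining actions are at least one unit worse than action 1. So the gap condition holds at every state and stage.

Finally, $d\le(\nu-2)(H-d)$ implies $s_d<(\nu-1)(H-d)$. The change therefore switches the optimal initial action from 1 to $v_1$ and raises the value by at least $1/\nu\ge\theta$. Apply $(\ast)$ with $L=(K-1)^d$. ∎

## Appendix V. Proof of Theorem 3.3

*Upper bound.* Let $g(j)=b^{-\theta_j/\sigma}$, so that $\sum_jg(j)=b$, and let $\Gamma=\sum_tn_tg(j_t)$. For any $i$, rounds with $j_t\le i$ have $n_t<4i$, so their sizes sum to at most $8i$. The nonincreasing function $g$ is a nonnegative combination of the indicators $I\{j\le i\}$. Hence $\Gamma\le8b$.

Set $\pi_t=n_tg(j_t)/\Gamma$ and $\delta_t=(2^{-t}+2\pi_t)/80$. Then $\sum_t\delta_t\le1/20$, and (5) holds. The entropy of $(\pi_t)$ is at most $\ln(T+1)$. With $\Lambda=\ln\ln(8K)\ge1$, it follows that

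$$\sum_tn_t\,m(\delta_t)\,g(j_t)\le c\,\Gamma\sum_t\pi_t\big(1+\ln(1/\pi_t)\big)\le c\Lambda b.$$

We claim that $\tau_h(r)\le K(B\Lambda)^hb^{h-2r/\sigma}$ when $B$ is a sufficiently large absolute multiple of $\eta^{-4}$. Only the case $2r<\sigma h$ needs proof, and there $b^{h-2r/\sigma}\ge1$. By (3), (5), and induction,

$$\tau_h(r)\le C_\eta\Big[K+K(B\Lambda)^{h-1}b^{h-1-2r/\sigma}\,\Lambda b\Big].$$

This proves the claim for $B\ge2C_\eta$. The median of $m(\delta)$ runs of $\mathsf V(H,x_H,0,\epsilon)$ now has the stated accuracy and cost.

*Lower bound.* Give action $a$ the blank reward $\theta_K-\theta_a$ at every word. Then $Q_h(u,a)=\theta_Kh-\theta_a$, so the blank tree has the required profile.

Let $W(u)=\sum_l(\sigma+\theta_{u_l})$. Let $\mathcal C$ be the set of words $v$ for which $W(v)>\sigma H-2$ and no proper prefix has this property. Each letter contributes between $\sigma$ and 1 to $W$. Hence $W(v)\le\sigma H-1$ and $|v|<H$ for $v\in\mathcal C$.

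Draw letters independently with the probabilities $b^{-1-\theta_a/\sigma}$ from (4). The resulting sequence has exactly one prefix in $\mathcal C$, so $\sum_{v\in\mathcal C}b^{-W(v)/\sigma}=1$. It follows that $|\mathcal C|\ge b^{H-2/\sigma}$.

For $v\in\mathcal C$, add $\sigma$ to every reward below $v$. At each proper prefix of $v$, the action leading toward $v$ now exceeds the blank optimal value by at least

$$\sigma(H-|v|)-\sum_l\theta_{v_l}=\sigma H-W(v)\ge1.$$

All other actions at these prefixes have gap at least 1, and the gaps elsewhere are unchanged. The changed tree thus has the required profile, and its value exceeds the blank value by at least 1. Fact $(\ast)$ of Appendix IV gives $N\ge|\mathcal C|/2$. ∎
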